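# Dual decomposition with one-step approximate dynamic programming: critical horizon and step-size thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agents with linear stochastic dynamics that share a resource, constrained in expectation, over a horizon $N$. In each iteration every agent performs one relaxed Bellman backup, and a coordinator performs one price update on the same time scale. We ask how fast the prices may move. The answer depends on a gain $\kappa$, the ratio of the two step sizes times the sum of the agents' inverse convexity moduli. For compact action sets and convex, possibly nonsmooth costs that are strongly convex in the control, the iteration with Robbins–Monro steps converges almost surely if $\kappa^2(N-2)(N-3)<1$. For linear–quadratic agents with equality coupling and vanishing steps, the exact worst-case threshold is $\kappa=\tan(\pi/2d)\sec^d(\pi/2d)$, where $d=N-2$. Above this value convergence can also fail with compact action sets. Consequently, equal Robbins–Monro steps give convergence for every population in the compact class if and only if $N\le3$.

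**Keywords:** Multi-agent system; Approximate dynamic programming; Dual decomposition; Step-size threshold

## 1. Introduction

Pricing a shared resource splits a large stochastic control problem into one dynamic program per agent. In the usual price decomposition methods, these programs are solved completely before each price update [2,3].

Rokhforoz, Kebriaei and Nili Ahmadabadi [1] proposed not to wait. Their agents perform one step of approximate dynamic programming (ADP) per price update, and both updates use the same learning rate. A change in the last price then needs several iterations to reach the first decision, and the prices keep moving meanwhile. A vanishing learning rate does not remove this lag, because it slows both processes equally.

In constrained reinforcement learning, the lag is commonly removed by making the multiplier asymptotically slower than the value estimate [4,5]. Single-loop results also exist. The authors of [6] treat finite discounted problems through entropy and dual regularization and a tracking argument. In [7], a relaxed backup is coupled to a policy-gradient step for the unconstrained linear–quadratic (LQ) regulator. These works do not identify the ratio of step sizes at which a price iteration loses stability.

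Delayed gradient methods are also related. A step inversely proportional to the delay is sufficient for them [8, Section 7.5], and exact limits are classical for scalar linear equations with a fixed [9] or gamma-distributed [10] delay. However, the demand reported in one-step ADP is in general not a dual gradient at any past price. It comes from composing feedback laws, each built from a different mixture of past prices.

In this paper, we ask for which horizons, populations and step sizes the coordinator can afford not to wait. We are not aware of an earlier answer. The main contributions are as follows:

- For convex costs that are strongly convex in the control, on compact sets, we prove global convergence under an explicit step-size condition. It involves no smoothness constant, system matrix or dimension (Theorem 1).
- For LQ agents with equality coupling, we find the exact worst-case threshold for vanishing and for unit learning rates. The constants are those of the scalar equations in [9,10]. What is new is that they are valid and sharp for arbitrary heterogeneous multivariable agents (Theorem 2).
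- We show that the condition of Theorem 1 for vanishing steps is sharp within a factor $2\sqrt2$, and that equal vanishing steps first fail at $N=4$ (Theorem 3).

The main tool is that the unconverged value iterates are exact value functions of a problem in which the prices are drawn at random from earlier iterations. The weights behind this representation are familiar from the analysis of Q-learning [11]. The telescoping in Lemma 3 is in the spirit of follow-the-leader arguments [12].

Sections 2 and 3 give the problem and the algorithm. Section 4 proves convergence, Section 5 treats LQ agents, and Section 6 gives the counterexample. Section 7 concludes.

*Notations:* $|\cdot|$ is the Euclidean norm, $[\cdot]^+$ is the componentwise positive part, and $\mathrm{sat}$ is the projection onto $[-1,1]$. The indices $i,k,n$ denote agent, iteration and stage. We put $T=N-1$ and $d=N-2\ge0$.

## 2. System model and problem formulation

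Agent $i\in\{1,\dots,I\}$ starts from a given state $x^i(1)$ and follows

$$x^i(n+1)=A^ix^i(n)+B^iu^i(n)+w^i(n),\qquad n=1,\dots,T. \tag{1}$$

Controls take values in $\mathcal U\subset\mathbb R^q$ and may depend on past disturbances. The problem is

$$\begin{aligned}\min_u\ &J(u)=\mathbf E\sum_i\Big(U_N^i(x^i(N))+\sum_{n=1}^TU^i(x^i(n),u^i(n))\Big)\\ \text{s.t. }&g(u)(n):=\sum_i\mathbf Eu^i(n)-b(n)\le0,\qquad n=1,\dots,T.\end{aligned} \tag{2}$$

**Assumption 1.** The disturbances are independent and take values in a compact set $\mathcal W$. The set $\mathcal U$ and the state spaces $\mathcal X^i(n)$ are compact and convex, and $A^i\mathcal X^i(n)+B^i\mathcal U+\mathcal W\subseteq\mathcal X^i(n+1)$.

**Assumption 2.** The costs are continuous. The functions $U_N^i(x)$ and $U^i(x,u)-\frac{\mu_i}2|u|^2$ are convex, where $\mu_i>0$.

**Assumption 3.** Problem (2) has a solution $u^*$ and an optimal multiplier, that is, a $\lambda^*\ge0$ such that $\lambda^{*\top}g(u^*)=0$ and $u^*$ minimizes $J+\lambda^{*\top}g$.

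The solution $u^*$ is unique by Assumption 2.

**Remark 1.** We impose the coupling in expectation, since this is the constraint that the deterministic multipliers of [1] dualize. Without disturbances it is the pathwise constraint.

## 3. Dual decomposition with one-step ADP

At iteration $k$, agent $i$ sets $Q^i_{k,N}=U^i_N$ and computes

$$Q^i_{k,n}(x)=\min_{a\in\mathcal U}\big\{U^i(x,a)+\lambda_k(n)^\top a+\mathbf EV^i_{k,n+1}(A^ix+B^ia+w^i(n))\big\},\quad n\le T, \tag{3}$$

$$V^i_{k+1,n}=(1-c_k)V^i_{k,n}+c_kQ^i_{k,n},\qquad n=2,\dots,N. \tag{4}$$

Let $\pi^i_{k,n}(x)$ be the minimizer in (3), and let $u_k$ be the control process generated by these policies. With a fixed ratio $\rho>0$, the coordinator sets

$$\lambda_{k+1}=[\lambda_k+\rho c_k(g(u_k)+\xi_k)]^+. \tag{5}$$

If the agents report expected controls, then $\xi_k=0$. If they report one freshly sampled trajectory, then $\xi_k$ is a bounded martingale difference. As in the analysis of [1], we assume that (3) and (4) are evaluated exactly.

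**Algorithm 1.**

1. Choose $\lambda_0\ge0$ and continuous convex functions $V^i_{0,n}$.
2. Each agent computes (3) and (4) and reports its controls.
3. The coordinator broadcasts (5). Increase $k$ and return to Step 2.

**Remark 2.** The scheme in [1] has $\rho=1$, but its Eq. (9) multiplies the backup by $c_k^2$ instead of $c_k$. Its terminal recursion then averages the targets $c_kU_N^i$, so under its step-size assumption the terminal iterate tends to $0$ rather than to $U_N^i$. Thus Corollary 1 of [1] does not hold as printed. We use the weight $c_k$, for which the fixed points solve Bellman's equation, and we use no result of [1].

**Assumption 4.** $0<c_k\le1$ and $\sum_kc_k=\infty$. If the reports are sampled, then also $\sum_kc_k^2<\infty$.

We define

$$L=\sum_i\mu_i^{-1},\qquad\kappa=\rho L,\qquad\bar c=\limsup_kc_k.$$

For identical agents and fixed $\rho$, the gain $\kappa$ is proportional to the population size.

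## 4. Convergence and optimality

Stack the agents into one system with matrices $A,B$ and costs $U=\sum_iU^i$, $U_N=\sum_iU^i_N$. Put $J^*=J(u^*)$, $g^*=g(u^*)$, and

$$h(u)=g(u)-g^*,\qquad\mathcal L(u,\lambda)=J(u)+\lambda^\top h(u).$$

Thus $\mathcal L(u^*,\lambda)=J^*$ for every $\lambda$. For a joint action $a$, let $\chi_n(a)=\sum_i(a^i-\mathbf Eu^{*i}(n))$, and define

$$\mathcal T_n^pV(x)=\min_{a\in\mathcal U^I}\big\{U(x,a)+p^\top\chi_n(a)+\mathbf EV(Ax+Ba+w(n))\big\}.$$

Consider an arbitrary deterministic price sequence $y=(y_k)$. Define $Q_{k,n}=\mathcal T_n^{y_k(n)}V_{k,n+1}$ and $Q_{k,N}=U_N$, and update $V_{k,n}$ as in (4), starting from $\sum_iV^i_{0,n}$. We write $V_{k,n}[y]$ when the sequence matters. For $y=\lambda$, these functions differ from the sums of the agents' iterates by constants, so the policies coincide. A policy is *$\delta$-greedy at $(k,n)$* if it attains the minimum defining $Q_{k,n}$ within $\delta$ at every state.

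Unrolling (4) gives

$$V_{k,n}=\sum_{j<k}\nu_{kj}Q_{j,n}+\nu_{k\dagger}V_{0,n},\qquad\nu_{kj}=c_j\prod_{j<l<k}(1-c_l),\quad\nu_{k\dagger}=\prod_{l<k}(1-c_l). \tag{6}$$

The weights form a Markov kernel on iteration indices, with an absorbing state $\dagger$.

For $n\le T$, we define a control problem $\mathcal P_{k,n}$ as follows.

- Set $\iota_1=\dots=\iota_n=k$. Let $\iota_{n+1},\dots,\iota_N$ follow the kernel $\nu$, independently of the disturbances.
- At stage $m\le T$, the controller observes $\iota_m$, chooses $u(m)$, and pays $U(x(m),u(m))+y_{\iota_m}(m)^\top\chi_m(u(m))$.
- At the first $m\le N$ with $\iota_m=\dagger$, it instead pays $V_{0,m}(x(m))$ and stops. If this never happens, it pays $U_N(x(N))$.

Let $\mathcal J_{k,n}$ be the expected cost, $M_{k,n}$ its minimum, and $\hat u$ a minimizer. Let $\epsilon_k$ be the stopping probability in $\mathcal P_{k,1}$. It bounds the stopping probability in every $\mathcal P_{k,n}$.

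For a sequence $z$, define

$$\langle z,u\rangle_{k,n}=\mathbf E\sum_mz_{\iota_m}(m)^\top\chi_m(u(m)),\qquad|z|^2_{k,n}=\mathbf E\sum_m|z_{\iota_m}(m)|^2,$$

where the sums run over the stages $m\le T$ before stopping. Replacing $y$ by $y+z$ adds $\langle z,\cdot\rangle_{k,n}$ to the cost.

Fix a number of iterations $K$, and write $\|z\|^2=\sum_{k<K}c_k|z_k|^2$ and $v_k=(y_{k+1}-y_k)/c_k$. Constants $C$ may depend on the problem, on $\rho$, on $\varepsilon$ below, and on bounds for the initial data. They do not depend on $K$ or on later prices. All lemmas are proved in the Appendix.

**Lemma 1.** *(a) In $\mathcal P_{k,n}$, given $\iota_m=j$ with $n\le m\le T$, the optimal cost-to-go at stage $m$ is $Q_{j,m}$. The optimal cost-to-go at stage $m+1$, before $\iota_{m+1}$ is drawn, is $V_{j,m+1}$.*

*(b) $\sum_{k<K}c_k|z|^2_{k,n}\le\|z\|^2$ and $\sum_kc_k\epsilon_k\le T$.*

*(c) Omitting the subscripts $k,n$, we have*

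$$\langle z,u\rangle-\langle z,\hat u\rangle\le|z|\sqrt{2L(\mathcal J(u)-M)}, \tag{7}$$

$$\min_u\{\mathcal J(u)+\langle z,u\rangle\}\ge M+\langle z,\hat u\rangle-\tfrac L2|z|^2. \tag{8}$$

*(d) The greedy policy at $(k,n)$ for $y+z$ is $\frac L2|z|^2_{k,n}$-greedy for $y$.*

The next lemma bounds the Bellman residual $R_{k,n}=Q_{k,n}-V_{k,n}$ on both sides by the price velocity $v$.

**Lemma 2.** *Let $u$ be the optimal continuation in $\mathcal P_{k,n}$ from $x(n+1)=x$, and let $\sup_jc_j\le t\le1$. Then*

$$R_{k,n+1}(x)\le\mathbf E\sum_{m>n}v_{\iota_m}(m)^\top\chi_m(u(m))+C\epsilon_k, \tag{9}$$

$$V_{k,n+1}+tR_{k,n+1}\ge V_{k,n+1}[y+tv]-tC\epsilon_k. \tag{10}$$

**Lemma 3.** *Suppose $c_k\le\beta\le1$ for all $k$. Let $u_k$ be generated by policies that are $\delta_k$-greedy for $y$ at $(k,n)$ for every $n$. Put $h_k=h(u_k)$, $\Delta=\sum_{k<K}c_k\delta_k$, and $e_k=\mathcal L(u_k,y_k)-\min_u\mathcal L(u,y_k)$. Then, for every $\varepsilon>0$,*

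$$\begin{aligned}\sum_{k<K}c_k\big(\mathcal L(u_k,y_k)-J^*\big)\le{}&\Big(\frac L2d(d-1+\beta)+\varepsilon\Big)\|v\|^2+C(1+\Delta)\\&-\sum_{m=1}^T(T-m)\sum_{k<K}c_kv_k(m)^\top h_k(m),\end{aligned} \tag{11}$$

$$\sum_{k<K}c_ke_k\le C(1+\Delta+\|v\|^2). \tag{12}$$

**Theorem 1.** *Let Assumptions 1–4 hold, and suppose*

$$\kappa^2d(d-1+\bar c)+\kappa\bar c<1. \tag{13}$$

*Then, almost surely, $\lambda_k$ converges to an optimal multiplier, the functions $V^i_{k,n}$ and $\pi^i_{k,n}$ converge uniformly, and the limiting policies solve (2). Moreover, $\sum_kc_k\mathbf E|u_k-u^*|^2<\infty$, where $u_k$ and $u^*$ are driven by the same disturbances.*

*In particular, if $c_k\to0$, it suffices that $\kappa^2(N-2)(N-3)<1$.*

**Proof.** After discarding finitely many iterations, we may assume that $c_k\le\beta\le1$ and that (13) holds with $\beta$ in place of $\bar c$. The new initial functions are convex, and the new initial data have deterministic bounds. Let $\mathbf E_k$ denote expectation given the first $k$ iterations.

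*Step 1: smoothing the prices.* Set $y_0=\lambda_0$, $\eta_k=\lambda_k-y_k$, and

$$y_{k+1}=[y_k+c_k(\rho g(u_k)+\eta_k)]^+. \tag{14}$$

The projection is nonexpansive, so $|\eta_{k+1}|\le|(1-c_k)\eta_k+\rho c_k\xi_k|$. Hence

$$\mathbf E|\eta_{k+1}|^2\le(1-c_k)\mathbf E|\eta_k|^2+\rho^2c_k^2\mathbf E|\xi_k|^2,$$

and summation gives $\mathbf E\|\eta\|^2\le C$.

We apply the lemmas to each realization of $y$. By Lemma 1(d), the agents' policies are $\delta_k$-greedy for $y$ with $\delta_k=\frac L2\sum_n|\eta|^2_{k,n}$. By Lemma 1(b), $\mathbf E\Delta\le C$.

*Step 2: the price velocity.* The projection in (14) gives, for each stage $m$,

$$|v_k(m)|^2\le v_k(m)^\top\big(\rho h_k(m)+\eta_k(m)+\rho g^*(m)\big).$$

Since $y_K\ge0$ and $g^*\le0$, we have $\sum_{k<K}c_kv_k(m)^\top g^*(m)\le-y_0(m)^\top g^*(m)$. Young's inequality therefore yields

$$\|v\|^2\le\|\rho h+\eta\|^2+C,\qquad-\rho\sum_{k<K}c_kv_k(m)^\top h_k(m)\le\tfrac14\|\eta\|^2+C. \tag{15}$$

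*Step 3: closing the loop.* Let $\lambda^*$ be any optimal multiplier, and put $r_k=\mathcal L(u_k,\lambda^*)-J^*$. Strong convexity and the Cauchy–Schwarz inequality give

$$r_k\ge\tfrac12\sum_i\mu_i\mathbf E_k|u_k^i-u^{*i}|^2\ge|h_k|^2/(2L). \tag{16}$$

Since $\lambda^*=[\lambda^*+\rho c_kg^*]^+$, Eq. (5) implies

$$\begin{aligned}\mathbf E_k|\lambda_{k+1}-\lambda^*|^2\le{}&|\lambda_k-\lambda^*|^2+2\rho c_k\big(\mathcal L(u_k,y_k)-J^*-r_k+\eta_k^\top h_k\big)\\&+\rho^2c_k^2\big(|h_k|^2+\mathbf E_k|\xi_k|^2\big).\end{aligned} \tag{17}$$

Sum (17), take expectations, and use (11), (15) and Step 1. Bounding the cross terms in $\eta$ by Young's inequality, we obtain for every $\varepsilon>0$

$$\mathbf E\sum_{k<K}c_kr_k\le C+\big(\kappa^2d(d-1+\beta)+\kappa\beta+\varepsilon\big)\frac{\mathbf E\|h\|^2}{2L}.$$

For small $\varepsilon$ the bracket is less than one. By (16), the left side is then bounded uniformly in $K$, which proves the summability claim. With (12) and (15), we also obtain

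$$\sum_kc_k\big(r_k+e_k+|h_k|^2+|v_k|^2+|\eta_k|^2\big)<\infty\quad\text{a.s.} \tag{18}$$

*Step 4: the limit.* By [13], a nonnegative adapted sequence $Z_k$ converges almost surely if $\mathbf E_kZ_{k+1}\le Z_k+\gamma_k$, where $\gamma_k\ge0$ is adapted and almost surely summable. Since $\mathcal L(u_k,y_k)-J^*\le e_k$, Eqs. (17) and (18) show that $|\lambda_k-\lambda^*|$ converges almost surely. By separability, this holds simultaneously for all optimal multipliers.

Because $\sum_kc_k=\infty$, there is a subsequence along which the bracket in (18) tends to zero and $\lambda_k$ tends to some $\bar\lambda\ge0$. Along it, $y_k$ and $y_{k+1}$ also tend to $\bar\lambda$.

The projection (14) satisfies $y_{k+1}^\top(\rho g(u_k)+\eta_k-v_k)=0$, so $\bar\lambda^\top g^*=0$. Along the same subsequence,

$$\min_u\mathcal L(u,y_k)=J^*+r_k+(y_k-\lambda^*)^\top h_k-e_k\to J^*.$$

Thus $u^*$ minimizes $\mathcal L(\cdot,\bar\lambda)$, and $\bar\lambda$ is an optimal multiplier. It follows that the whole sequence $\lambda_k$ converges to $\bar\lambda$.

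Backward induction in (3) and (4) now gives uniform convergence of $V^i_{k,n}$ to the cost-to-go functions at price $\bar\lambda$. The objectives in (3) are strongly convex, so their minimizers converge uniformly too. The limiting policies generate the unique minimizer $u^*$ of $\mathcal L(\cdot,\bar\lambda)$. □

## 5. Exact threshold for linear–quadratic agents

An *LQ problem* has $\mathcal U=\mathbb R^q$, no disturbances, quadratic costs satisfying Assumption 2, and equality in (2). Accordingly, the projection is omitted from (5), and the initial functions are convex quadratics. For real $x>1$, define

$$\kappa_x=\tan\frac\pi{2x}\,\sec^x\frac\pi{2x},\qquad\kappa_1=\infty.$$

For example, $\kappa_2=2$ and $\kappa_3=8/9$, and $d\kappa_d\to\pi/2$.

**Lemma 4.** *Let $d\ge1$ and $0<\omega\le\kappa<\kappa_d$. Put $\phi=\arctan\omega$, $\sigma=\log\sec\phi$ and $\tau=\log(\kappa/\omega)$. There is a $\theta\ge0$ such that, for $m=0,\dots,d$,*

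$$\sin m\phi\ge\theta\sinh m\sigma,\qquad\cos m\phi>\theta\sinh(\tau-m\sigma). \tag{19}$$

**Theorem 2.** *Let $d\ge1$, and let Assumption 4 hold. Consider either of the following cases:*

*(a) $c_k\to0$, with $\kappa^{\rm crit}=\kappa_d$;*

*(b) $c_k\equiv1$, with $\kappa^{\rm crit}=2\sin\frac\pi{4d+2}$.*

*If $\kappa<\kappa^{\rm crit}$, then $(u_k,\lambda_k)\to(u^*,\lambda^*)$ for every LQ problem and every initialization. If $\rho I>\kappa^{\rm crit}$, there is an LQ problem with $I$ identical agents and $\mu_i=1$ for which $\lambda_k$ is unbounded from some initialization.*

**Proof.** *Step 1: the eigenvalue problem.* The Hessians of $V_{k,n}$ do not depend on the prices. By backward induction they converge to the Riccati matrices $P_n$. Let $K_n$ be the optimal feedback gain, $F_n=A+BK_n$, $\Gamma_n=\nabla^2_{uu}U+B^\top P_{n+1}B$, and $Su=\sum_iu^i$.

Let $X=(p,\lambda)$ collect the deviations of the linear coefficients of the value functions, and of the prices, from their optimal values. Then

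$$X_{k+1}=X_k+c_k\big((\mathcal M+o(1))X_k+o(1)\big). \tag{20}$$

Both error terms vanish if the initial Hessians equal $P_n$. The system $\dot X=\mathcal MX$ reads

$$\dot p_N=-p_N,\qquad\dot p_n=-p_n+F_n^\top p_{n+1}+K_n^\top S^\top\lambda(n),\qquad\dot\lambda=-\rho Gz,$$

where $z(n)=\Gamma_n^{-1/2}(S^\top\lambda(n)+B^\top p_{n+1})$. Here $G$ is the map $z\mapsto(Su(n))_n$ defined by $u(n)=K_nx(n)+\Gamma_n^{-1/2}z(n)$ and $x(1)=0$. It is block lower triangular, with

$$G_{nn}=S\Gamma_n^{-1/2},\qquad G_{mn}=SK_mF_{m-1}\cdots F_{n+1}B\Gamma_n^{-1/2}\quad(m>n).$$

In particular, $G$ has full row rank. By completion of squares, the quadratic part of the cost of this control $u$ is $|z|^2/2$. By Assumption 2, it is at least $|Gz|^2/(2L)$. After dividing $G$ and $z$ by $\sqrt L$, we may therefore take $G$ to be a contraction and replace $\rho$ by $\kappa$.

For $s\ne-1$, put $\zeta=1/(1+s)$ and $D=\mathrm{diag}(1,\zeta,\dots,\zeta^d)$, acting blockwise. Eliminating $p$ shows that $s$ is an eigenvalue of $\mathcal M$ exactly when

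$$s\lambda=-\kappa Gz,\qquad Dz=G^\top D\lambda \tag{21}$$

has a solution with $\lambda\ne0$.

*Step 2: stability.* Call $s$ stable if $\mathrm{Re}\,s<0$ in case (a), or if $|1+s|<1$ in case (b). If all eigenvalues are stable, a quadratic Lyapunov function for $\mathcal M$ gives $X_k\to0$ in (20).

The matrix $D^{-1}G^\top D$ is a polynomial in $\zeta$, and it is a contraction for $|\zeta|=1$. By the maximum principle, it is a contraction for $|\zeta|\le1$. Hence every eigenvalue that is not stable satisfies $|s|\le\kappa$.

For small $\kappa$, such an eigenvalue would have $\zeta$ close to $1$. Then $-s/\kappa$ would be close to an eigenvalue of $GG^\top\succ0$, which makes $s$ stable. So all eigenvalues are stable for small $\kappa$. By continuity, it suffices to exclude eigenvalues on the stability boundary for every $\kappa<\kappa^{\rm crit}$. The value $s=0$ is excluded by $GG^\top\succ0$, and by conjugation we may assume $\mathrm{Im}\,s\ge0$.

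Put $\alpha_m=|\lambda(m+1)|^2$ and $\gamma_m=|z(m+1)|^2$. From (21), $(D\lambda)^{\mathsf H}Gz=(Dz)^{\mathsf H}z$, that is,

$$\sum_{m=0}^d\bar\zeta^m\Big(\frac s\kappa\alpha_m+\gamma_m\Big)=0. \tag{22}$$

In case (a), let $s=\mathrm i\omega$ with $0<\omega\le\kappa$, so that $\bar\zeta=e^{-\sigma+\mathrm i\phi}$. By Lemma 4, the imaginary part of the left side of (22) is

$$\begin{aligned}&\sum_me^{-m\sigma}\big(e^{-\tau}\alpha_m\cos m\phi+\gamma_m\sin m\phi\big)\\&\quad>\theta\sum_me^{-m\sigma}\big(e^{-\tau}\alpha_m\sinh(\tau-m\sigma)+\gamma_m\sinh m\sigma\big)\\&\quad=\frac\theta2\big(|z|^2-|Gz|^2+|D\lambda|^2-|G^\top D\lambda|^2\big)\ge0,\end{aligned}$$

a contradiction.

In case (b), let $1+s=e^{\mathrm i\phi}$ with $0<\phi\le\pi$. The bound $|s|\le\kappa<\kappa^{\rm crit}$ gives $(d+\frac12)\phi<\pi/2$. The imaginary part in (22) is then

$$\sum_m\Big(\frac{|s|}\kappa\alpha_m\cos\big((m+\tfrac12)\phi\big)+\gamma_m\sin m\phi\Big)>0,$$

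again a contradiction.

*Step 3: sharpness.* Give each agent a scalar control and the shift-register dynamics

$$x(n+1)=(u(n),x_1(n),\dots,x_{T-1}(n)), \tag{23}$$

with $x(1)=0$. The terminal state lists all the controls, so we can take

$$U=\tfrac12u^2+\tfrac\varepsilon2|x|^2,\qquad U_N=\tfrac\varepsilon2|x|^2+\tfrac1{2\varepsilon^2}\big(u(T)-u(1)/\varepsilon\big)^2.$$

Put $\varrho_n=1+\varepsilon(N-n)$. For one agent, the nonzero entries of $G$ are $G_{nn}=\varrho_n^{-1/2}$ for $1<n<T$, and

$$G_{TT}=(\varrho_T+\varepsilon^{-2})^{-1/2},\quad G_{11}=\Big(\varrho_1+\frac{\varrho_T\varepsilon^{-2}}{1+\varrho_T\varepsilon^2}\Big)^{-1/2},\quad G_{T1}=\frac{G_{11}}{\varepsilon(1+\varrho_T\varepsilon^2)}.$$

As $\varepsilon\to0$, the matrix $GD^{-1}G^\top D$ tends to $\mathrm{diag}(0,1,\dots,1,\zeta^d)$. For $I$ copies we have $\kappa=\rho I$, and the limiting characteristic function vanishes at the roots of

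$$s(1+s)^d+\kappa=0. \tag{24}$$

For $0<\phi<\pi/(d+1)$, the point given by

$$s=-\frac{\sin\phi}{\sin(d+1)\phi}e^{-\mathrm id\phi},\qquad1+s=\frac{\sin d\phi}{\sin(d+1)\phi}e^{\mathrm i\phi}$$

solves (24) for a gain $\kappa(\phi)>0$. This gain is continuous and tends to infinity as $\phi\to\pi/(d+1)$.

In case (a), where $d\ge2$, we have $\kappa(\pi/2d)=\kappa^{\rm crit}$, and $\mathrm{Re}\,s>0$ for larger $\phi$. In case (b), we have $\kappa(\pi/(2d+1))=\kappa^{\rm crit}$, and $|1+s|>1$ for larger $\phi$. So (24) has a strictly unstable root whenever $\kappa>\kappa^{\rm crit}$.

By Hurwitz's theorem, $\mathcal M$ has a strictly unstable eigenvalue $s$ for small $\varepsilon$, and $\prod_k|1+c_ks|=\infty$. Start with the Hessians $P_n$. Then the real or the imaginary part of an eigenvector gives unbounded prices. □

**Remark 3.** With $c_k\equiv1$, holding the price fixed for $d+1$ sweeps produces the exact dual gradient, for which every step below $2/L$ is safe. By Theorem 2(b), the safe steps of the one-step scheme over the same sweeps add up to at most $2(d+1)\sin(\frac\pi{4d+2})/L\le2/L$. Measured by the worst-case admissible price step per sweep, not waiting gains nothing.

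## 6. The critical horizon

Compact action sets and the projection in (5) do not remove the instability.

**Theorem 3.** *Let $N\ge4$, let Assumption 4 hold with $c_k\to0$, and let $\kappa=\rho I>\kappa_d$. There is a deterministic problem satisfying Assumptions 1–3, with $I$ identical agents and $\mu_i=1$, and an initialization of Algorithm 1, such that $\lambda_k$ does not converge and $u_k$ does not converge to $u^*$.*

**Proof.** Use (23) with $\mathcal U=[0,2]$, state space $[0,2]^T$ and $x(1)=\mathbf 1$. Write $a_n=u(n)-1$. With $0<\varepsilon<1$, $\varrho_n$ as above and $\ell=N\kappa$, take

$$U=\tfrac12(u-1)^2+\tfrac\varepsilon2|x-\mathbf 1|^2,\qquad U_N=\tfrac\varepsilon2|x-\mathbf 1|^2+(\varrho_T+\ell)\,|a_T-a_1/\varepsilon|-\ell a_T.$$

Let $b(T)=I$, and let $b(n)=2I$ for $n<T$. Then $u^*\equiv1$ and $\lambda^*=(0,\dots,0,\ell)$ satisfy Assumption 3. Prices before stage $T$ that start at zero remain zero.

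Let $V_n^\vartheta$ be the exact cost-to-go at the price $(0,\dots,0,\ell+\vartheta)$, where $|\vartheta|<\ell$. The absolute-value term forces $a_T=\mathrm{sat}(a_1/\varepsilon)$. Hence $V_n^\vartheta$ is affine in $\vartheta$ for $2\le n\le T$. The greedy first decision for $V_2^\vartheta$ is $a_1=-\varepsilon\,\mathrm{sat}(\vartheta/\varrho)$, where $\varrho=\varrho_T+\varepsilon^2\varrho_1$.

Initialize with $V_{0,N}=U_N$, $V_{0,n}=V_n^{\vartheta_{0,n}}$ and $\lambda_0=(0,\dots,0,\ell+\vartheta_{0,N})$. As long as all $|\vartheta_{k,n}|<\ell$, Algorithm 1 preserves this form, and

$$\begin{aligned}\vartheta_{k+1,n}&=\vartheta_{k,n}+c_k(\vartheta_{k,n+1}-\vartheta_{k,n}),\qquad2\le n\le T,\\ \vartheta_{k+1,N}&=\vartheta_{k,N}-c_k\kappa\,\mathrm{sat}(\vartheta_{k,2}/\varrho).\end{aligned} \tag{25}$$

Start near the origin. Each difference $\vartheta_{k,n+1}-\vartheta_{k,n}$ is updated by averaging it with the next difference, or with $-\kappa\,\mathrm{sat}(\vartheta_{k,2}/\varrho)$ if $n=T$. So all differences stay in $[-\kappa,\kappa]$. If $|\vartheta_{k,N}|>d\kappa$, then $\vartheta_{k,2}$ has the sign of $\vartheta_{k,N}$, and $|\vartheta_{k,N}|$ decreases. Hence all coordinates remain bounded by $(d+1)\kappa<\ell$, and (25) holds for all $k$.

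Near the origin, (25) is linear with characteristic polynomial $s(1+s)^d+\kappa/\varrho$. Choose $\varepsilon$ so that $\kappa/\varrho>\kappa_d$ and no $-1/c_k$ is a root. The second requirement excludes only countably many values. As shown after (24), some root has positive real part.

For large $k$, each step of (25) is a bi-Lipschitz bijection. The earlier steps are linear and invertible on a small ball around the origin. So every map $\vartheta_0\mapsto\vartheta_k$ is bi-Lipschitz on this ball.

If $\vartheta_k\to0$, then for some $k$ the point $\vartheta_k$ is annihilated by a fixed left eigenvector of the unstable root. The initial points with this property form a countable union of null sets. Thus $\vartheta_k\not\to0$ for almost every initial point in the ball.

If $\lambda_k$ converged, all coordinates would have a common limit, which would be zero because $\sum_kc_k=\infty$. If $u_k\to u^*$, then $\vartheta_{k,2}\to0$, so all differences would vanish and again $\vartheta_k\to0$. Both are therefore impossible for such initial points. □

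**Corollary 1.** *Let $\rho=1$, $0<c_k\le1$, $\sum_kc_k=\infty$ and $\sum_kc_k^2<\infty$. The iterates of Algorithm 1 converge almost surely to a solution, for every initialization and every problem satisfying Assumptions 1–3, if and only if $N\le3$. For $N=4$, three identical agents with $\mu_i=1$ suffice for failure.*

**Proof.** For $N\le3$, condition (13) holds for every $\kappa$. For $N\ge4$, apply Theorem 3 with $I>\kappa_d$, and recall that $\kappa_2=2$. □

**Remark 4.** Theorem 3 concerns the iterates, not their weighted averages. For $d\ge2$ and vanishing steps, the critical gain over the class of Assumptions 1–3 lies between $1/\sqrt{d(d-1)}$ and $\kappa_d$. The ratio of these bounds is $2\sqrt2$ for $d=2$, is below $8/3$ for $d\ge3$, and tends to $\pi/2$. We do not determine the exact value for this class.

## 7. Conclusion

For linear dynamics and convex costs that are strongly convex in the control, one Bellman backup per price update suffices without separating the time scales. With vanishing steps, any fixed ratio of step sizes works for up to two decision stages. Beyond that, the worst-case admissible ratio is of order $1/(N\sum_i\mu_i^{-1})$, and for LQ agents we found it exactly. The exact constant for general convex costs and the effect of function approximation remain open.

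## Appendix

**Proof of Lemma 1.** Part (a) follows from (6) by backward induction.

For (b), the terms $c_k\prod_{j<l<k}(1-c_l)$ telescope in $k$. Thus $\sum_kc_k\nu_{kj}\le c_j$, and likewise $\sum_kc_k\nu_{k\dagger}\le1$. The first inequality extends to all powers of the kernel. Since indices never increase, summing over the stages gives both claims.

For (c), the states are affine in the controls. Assumption 2 and the optimality of $\hat u$ give

$$\mathcal J(u)-M\ge\tfrac12\mathbf E\sum_{m,i}\mu_i|u^i(m)-\hat u^i(m)|^2\ge\frac{\Xi^2}{2L},$$

where $\Xi^2=\mathbf E\sum_m|\chi_m(u(m))-\chi_m(\hat u(m))|^2$. Also, $|\langle z,u\rangle-\langle z,\hat u\rangle|\le|z|\,\Xi$. This proves (7), and minimizing over $\Xi$ proves (8).

For (d), start the problem at stage $n$ from any state. Let $\hat u$ and $u$ be optimal for $y$ and $y+z$, respectively. The same convexity bound, applied at prices $y+z$, gives

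$$\mathcal J(u)-\mathcal J(\hat u)\le|z|_{k,n}\Xi-\Xi^2/(2L)\le\tfrac L2|z|^2_{k,n}.$$

By (a), the first action of $u$ is at most this far from attaining $Q_{k,n}$. □

**Proof of Lemma 2.** We have $R_{k+1,m}=(1-c_k)R_{k,m}+Q_{k+1,m}-Q_{k,m}$. Hence

$$R_{k,m}=\sum_{j<k}\nu_{kj}\frac{Q_{j+1,m}-Q_{j,m}}{c_j}+\nu_{k\dagger}R_{0,m}. \tag{26}$$

Here $|R_{0,m}|\le C$, and the sum vanishes for $m=N$.

For $m\le T$, the function $\varphi(t)=\mathcal T_m^{y_j(m)+tv_j(m)}(V_{j,m+1}+tR_{j,m+1})(x)$ is a minimum of affine functions of $t$, so it is concave. It satisfies $\varphi(0)=Q_{j,m}(x)$ and $\varphi(c_j)=Q_{j+1,m}(x)$. Let $a$ be the minimizer at $t=0$. For $t\ge c_j$,

$$\frac{\varphi(t)-\varphi(0)}t\le\frac{Q_{j+1,m}(x)-Q_{j,m}(x)}{c_j}\le v_j(m)^\top\chi_m(a)+\mathbf ER_{j,m+1}(Ax+Ba+w(m)).$$

Substituting the upper bound in (26) and iterating over $m$ gives (9).

By the lower bound and (6), the functions $W_{k,m}=V_{k,m}+tR_{k,m}$ satisfy

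$$W_{k,m}\ge\sum_{j<k}\nu_{kj}\mathcal T_m^{y_j(m)+tv_j(m)}W_{j,m+1}+\nu_{k\dagger}(V_{0,m}-tC).$$

For $m=N$ the same holds with $U_N$ in place of the backup. The Bellman operator is monotone and commutes with adding constants, so backward induction gives (10). □

**Proof of Lemma 3.** In $\mathcal P_{k,n}$, let $u_{k,n}$ follow $u_k$ through stage $n$ and continue optimally. Put $Y_{k,n}=\mathcal J_{k,n}(u_{k,n})$, and define $s_{k,n}\ge0$ by $Y_{k,n}-M_{k,n}=\frac L2s_{k,n}^2$. Write $\omega_k=\delta_k+\epsilon_k$, so that $\sum_{k<K}c_k\omega_k\le T+\Delta$.

The control $u^*$ is independent of the indices, so its price terms have mean zero. Therefore

$$M_{k,n}\le J^*+C\epsilon_k,\qquad Y_{k,1}\le M_{k,1}+\delta_k. \tag{27}$$

Since $|V_{k,N}-U_N|\le C\epsilon_k$, we also have

$$\mathcal L(u_k,y_k)\le Y_{k,T}+C\epsilon_k,\qquad e_k\le\tfrac L2s_{k,T}^2+C\epsilon_k. \tag{28}$$

Fix $n\le d$, and let $v^>$ be $v$ with the stages $1,\dots,n$ set to zero. Brackets and $\hat u$ refer to $\mathcal P_{k,n}$. Greediness at stage $n+1$ and (9) give

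$$Y_{k,n+1}\le Y_{k,n}+\langle v^>,u_{k,n}\rangle+C\omega_k. \tag{29}$$

The number $M_{k,n+1}$ is the minimum cost of the first $n$ stages with terminal cost $Q_{k,n+1}=V_{k,n+1}+R_{k,n+1}$. So (10) with $t=1$, followed by (8), gives

$$M_{k,n+1}\ge M_{k,n}+\langle v^>,\hat u\rangle-\tfrac L2|v|_{k,n}^2-C\epsilon_k.$$

Subtracting this from (29) and using (7), we get $s_{k,n+1}^2\le(s_{k,n}+|v|_{k,n})^2+C\omega_k$. Also $s_{k,1}^2\le C\omega_k$. Minkowski's inequality and Lemma 1(b) yield

$$\|s_{\cdot,n}\|\le(n-1)\|v\|+C\sqrt{1+\Delta},\qquad n\le T. \tag{30}$$

Together with (28), this proves (12).

Next, let $\psi(t)$ be the minimum cost of the first $n$ stages at prices $y_k+tv_k$, with terminal cost $V_{k,n+1}+tR_{k,n+1}$. It is concave, with $\psi(0)=M_{k,n}$ and $\psi(c_k)=M_{k+1,n}$. By (10) with $t=\beta$ and by (8),

$$\frac{M_{k+1,n}-M_{k,n}}{c_k}\ge\frac{\psi(\beta)-\psi(0)}\beta\ge\langle v,\hat u\rangle-\frac{\beta L}2|v|_{k,n}^2-C\epsilon_k.$$

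Moreover, $\langle v^>,u_{k,n}\rangle=\langle v,u_{k,n}\rangle-\sum_{m\le n}v_k(m)^\top h_k(m)$. Combining these facts with (29) and (7) gives

$$\begin{aligned}Y_{k,n+1}-Y_{k,n}\le{}&\frac{M_{k+1,n}-M_{k,n}}{c_k}+L|v|_{k,n}s_{k,n}+\frac{\beta L}2|v|_{k,n}^2\\&-\sum_{m\le n}v_k(m)^\top h_k(m)+C\omega_k.\end{aligned}$$

Multiply by $c_k$, and sum over $k<K$ and $n=1,\dots,d$. The first term telescopes and is at most $C$ by (27). By (30) and Lemma 1(b), the next two terms contribute at most

$$\tfrac L2d(d-1+\beta)\|v\|^2+C\sqrt{1+\Delta}\,\|v\|.$$

Eqs. (27) and (28) and Young's inequality now give (11). □

**Proof of Lemma 4.** If $d\phi<\pi/2$, take $\theta=0$. This covers $d=1$. Otherwise, put $m_0=\pi/(2\phi)\in(1,d]$.

With $\psi=\pi/(2x)$, we have

$$x\kappa_x=\frac\pi2\,\frac{\tan\psi}\psi\exp\Big(\frac\pi2\,\frac{\log\sec\psi}\psi\Big).$$

Both quotients increase with $\psi$ by convexity. Thus $x\kappa_x$ and $\kappa_x$ decrease in $x$. For $d\ge3$ this gives $d\phi<d\kappa_d\le8/3<\pi$, and $d\phi<\pi$ also holds for $d=2$.

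Take $\theta=\sin d\phi/\sinh d\sigma>0$. The ratio $\sin x\phi/\sinh x\sigma$ decreases on $(0,d]$. So the first inequality in (19) holds for all real $m\in[0,d]$.

Since $\kappa<\kappa_d\le\kappa_{m_0}=\omega e^{m_0\sigma}$, we have $\tau<m_0\sigma$. For $m\le m_0$ it follows that

$$\cos m\phi=\sin\big((m_0-m)\phi\big)\ge\theta\sinh\big((m_0-m)\sigma\big)>\theta\sinh(\tau-m\sigma).$$

It remains to show

$$\sin\big((m-m_0)\phi\big)<\theta\sinh(m\sigma-\tau),\qquad m_0<m\le d. \tag{31}$$

*Case $d=2$.* Here $m=2$ and $\omega>1$. Put $Y=1+\omega^2=e^{2\sigma}$. Since $\kappa<2$,

$$\frac{\sinh(2\sigma-\tau)}{\sinh2\sigma}>\frac{Y^2\omega^2-4}{2\omega(Y^2-1)}\ge\frac{\omega^2-1}{2\omega}=-\cot2\phi.$$

The middle inequality is equivalent to $Y^2+\omega^2\ge5$. Multiplying by $\sin2\phi$ gives (31).

*Case $d\ge3$.* We first check that $d/\theta\le2\sqrt{d+1}$. For $d=3$, we have $\omega<0.9$, and

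$$\frac1\theta=\frac{\omega(3+3\omega^2+\omega^4)}{2(3-\omega^2)}<1.26<\frac43.$$

For $d\ge4$, we have $\pi/2\le d\phi\le d\omega<4\kappa_4<2.28$, so $\sin d\phi>0.75$. Also $d\sigma\le d\omega^2/2<2.6/d\le0.65$, so $\sinh d\sigma<1.1\,d\sigma<2.86/d$. Thus $d/\theta<3.82<2\sqrt5$.

Next, since $\kappa<\kappa_d$,

$$d\sigma-\tau>\log\frac{\tan\phi\,\sec^d\phi}{\kappa_d}=\int_{\pi/2d}^\phi\big(\cot\psi+(d+1)\tan\psi\big)\,\mathrm d\psi\ge2\sqrt{d+1}\Big(\phi-\frac\pi{2d}\Big).$$

The last expression is at least $(d-m_0)\phi/\theta$. The affine function $m\mapsto\theta(m\sigma-\tau)-(m-m_0)\phi$ is therefore positive at $m_0$ and at $d$, and hence between them. Since $\sin x\le x\le\sinh x$ for $x\ge0$, this proves (31). □
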